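# Optimal Node Identifiability in Graph Neural Processes via a One-Bit Laplacian Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A Graph Neural Process (GNP) on a random $r$-regular graph must locate a hidden source from its distances to $k$ random context nodes. We prove that one sign-invariant bit per node, read off the first nontrivial Laplacian eigenvector, lowers the required context from $\Omega(n/\log n)$ to $\Theta(\log n)$ at depth $\log_{r-1}\log n+O(1)$. The result holds for every fixed $r\ge3$ and concerns the actual eigenvector, with no surrogate model. The bit cannot be dropped, the depth is optimal up to an additive constant, and the context size is optimal up to a constant factor. The proof rests on a new theorem about color refinement: simultaneously for all initial colorings with small classes, $\log_{r-1}\log n+O(1)$ rounds give almost every node a color of its own.

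## 1 Introduction

Graph neural processes predict a function on a graph from a few observed values. Their encoders usually pass messages, so they are bounded by the 1-dimensional Weisfeiler-Lehman (1-WL) test. On a regular graph, all nodes far from the observations then look alike. A common remedy is to append Laplacian eigenvectors to the node features.

Anonymous (n.d.) proposed source localization on random regular graphs as a test of this remedy. The main theorem of that paper asserts that a 1-WL-bounded GNP (WL-GNP) has risk at least $\frac12-o(1)$ when $k=o(\log n)$. It also asserts that, under assumptions on the eigenvectors, a Laplacian GNP (Lap-GNP) succeeds with constant $k$.

The second assertion cannot hold, because constantly many distances take only polylogarithmically many values (Appendix A). Moreover, the logarithmic barrier applies to every decision rule, whatever its positional encoding. Any separation between the two families must therefore come from what a network of limited depth can compute.

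We therefore ask: *how much spectral information, depth and context does a GNP need to identify the source, and how much context does a WL-GNP of the same depth need?*

The difficulty is that an eigenvector is a deterministic function of the graph. Its Gaussian limit describes bounded neighborhoods up to an error $o(1)$, whereas identifying nodes involves growing neighborhoods and collision probabilities below $1/n$. We bridge this gap with a theorem that holds for all initial colorings at once, so that dependence on the graph becomes irrelevant.

Our contributions are the following.

1. We show that a depth-$L$ WL-GNP needs $\Omega(n/(r-1)^L)$ context nodes, while a one-bit Lap-GNP of depth $\log_{r-1}\log n+O(1)$ needs only $O(\log n)$. At this depth the separation is $n/\log n$ against $\log n$.
2. We prove matching lower bounds on depth and context. The sample complexity of the Lap-GNP thus falls from $\Omega(n/\log n)$ to $\Theta(\log n)$ within a bounded number of layers. At four times that depth, it attains the Bayes risk up to $o(1)$ for every $k$.
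3. We prove that, from any coloring with small classes, $t$ rounds of color refinement leave only $O(n/(r-1)^t)$ nodes unidentified. This holds from the earliest possible round, up to an additive constant, until $t=\frac1{100}\log_{r-1}n$.

## 2 Literature Review

We review three lines of work and indicate which ideas we take from each.

### 2.1 Expressiveness of Message Passing and Color Refinement

Message passing with injective aggregation is exactly as expressive as color refinement (Xu et al., 2019; Morris et al., 2019). The closest result to our Theorem 2 is due to Isaev et al. (2026). For sufficiently large degree, they show that color refinement separates all nodes of a random regular graph from any nontrivial coloring in $2\operatorname{diam}(G)+3$ rounds. From sufficiently many balanced classes, $\operatorname{diam}(G)+1$ rounds suffice. Their proof, like ours, first obtains small classes and uses the growth of spheres around arbitrary sets.

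For fixed degree these bounds are of order $\log n$. We allow a vanishing fraction of exceptional nodes, obtain the optimal order $\log\log n$, and cover every $r\ge3$.

Rebuilding a graph from unique neighborhoods is the basic idea of shotgun assembly (Mossel and Ross, 2015), and our decoder uses it. For uncolored random regular graphs, the required radius is about $\frac12\log_{r-1}n$ (Mossel and Sun, 2015).

### 2.2 Neural Processes and Localization from Distances

Neural processes condition a decoder on a pooled summary (Garnelo et al., 2018). When the whole graph is available to the decoder, localization is closely related to metric dimension. Mathieu and Zhou (2021) bound the metric dimension of random regular graphs by $O(\log^2n)$. For binomial random graphs, Bollobás et al. (2013) analyze random landmarks, and Díaz et al. (2025) give entropy lower bounds. Our supporting Lemma 5 and Proposition 4 adapt these two methods.

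Yan et al. (2026a,b) study codes that combine anchor distances with the source's own quantized spectral coordinates. They prove counting converses. The achievability results of Yan et al. (2026b) use a Gaussian surrogate or an assumption on spectral collisions.

### 2.3 Positional Encodings and Eigenvectors of Random Regular Graphs

Random node features break symmetry, but they are equivariant only in distribution (Abboud et al., 2021). Sign-invariant spectral features are deterministic (Lim et al., 2023), and our bit is of this kind.

Backhausz and Szegedy (2019) used counting over all colorings to show that eigenvectors of random regular graphs are locally Gaussian waves (Elon, 2009) of some variance in $[0,1]$. He et al. (2025) proved that the variance is one at the spectral edge. Their theorem is our only input about eigenvectors.

## 3 Preliminaries

### 3.1 Problem Setup and Notation

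Let $G$ be an $r$-regular graph on $V=\{1,\dots,n\}$, and put $q=r-1$. The source $v_0$ and the context nodes $v_1,\dots,v_k$ are independent and uniform on $V$. The context is $\mathcal C=\{(v_i,y_i)\}_{i=1}^k$, where $y_i=\mathrm{SPD}(v_i,v_0)$ is the shortest-path distance.

A *$b$-bit encoding* is a map $\pi:V\to\{0,1\}^b$ computed from $G$. In a *GNP of depth $L$*, the initial state $H_v^0$ consists of $\pi(v)$ and the multiset of labels $y_i$ with $v_i=v$. The encoder computes

$$H_v^{t+1}=F_t\big(H_v^t,\{\!\{H_w^t:w\sim v\}\!\}\big),\qquad R=F\big(\{\!\{H_v^L:v\in V\}\!\}\big).$$

The estimate $\hat v$ maximizes a score $\mathrm{Dec}(H_v^L,R)$, with ties broken uniformly. The maps $F_t,F,\mathrm{Dec}$ are arbitrary and may depend on $n,r,k$, but not on $G$. A *WL-GNP* is the case $b=0$.

The risk is $\Pr(\hat v\ne v_0)$. We write $\mathrm{Risk}^*(k)$ for the Bayes risk, the least risk of any rule that sees all of $(G,\mathcal C)$.

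For a coloring $\chi$ of $V$, *color refinement* is defined by $\chi_0=\chi$ and

$$\chi_{t+1}(v)=\big(\chi_t(v),\{\!\{\chi_t(w):w\sim v\}\!\}\big).$$

Let $U_t(\chi)$ be the set of nodes that share their $\chi_t$-color with another node.

### 3.2 Distances and Laplacian Basics

We write $B(Z,j)$ and $\partial B(Z,j)$ for the nodes at distance at most $j$ and exactly $j$ from $Z$. At most $3q^j$ non-backtracking walks of length at most $j$ start at a given node. In particular, $|B(v,j)|\le3q^j$.

Let $A$ be the adjacency matrix, and let $\phi_1$ be a unit eigenvector for the second smallest eigenvalue of $I-A/r$. Our *Lap-GNP* uses the encoding

$$\pi(v)=\mathbf 1\{n\,\phi_1(v)^2>1\}.\tag{1}$$

If that eigenvalue is not simple, we set $\pi\equiv0$. The encoding is permutation equivariant and does not depend on the sign of $\phi_1$.

### 3.3 Graph Distribution for the Separation Result

We take $G\sim\mathcal G_{n,r}$, the uniform simple $r$-regular graph, with $r\ge3$ fixed, $rn$ even and $n\to\infty$. Risks are averaged over $G$. Logarithms without a base are natural, constants may depend on $r$, and "w.h.p." means with probability $1-o(1)$. The known results that we use are stated in Appendix B.

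## 4 Theoretical Analysis

### 4.1 Regime and Technical Ingredients

The critical depth is
$$\ell_n=\log_q\log n.$$

Two results turn the bit (1) into node identifiers. The first uses a bounded number of rounds.

**Proposition 1.** *Let $\pi$ be the encoding (1). For every $\gamma>0$ there is an integer $s$ such that w.h.p. every color class of $\pi_s$ has at most $\gamma n$ nodes.*

The second is our main technical result. The coloring in it may be chosen after seeing the graph.

**Theorem 2.** *There are constants $h_0$ and $K$ such that w.h.p. the following holds. For every integer $h\ge h_0$, every coloring $\chi$ whose classes have at most $e^{-h}n$ nodes, and every integer $t$ with*
$$\frac{K\log n}{h}\le q^t\le n^{1/100},$$
*we have $|U_t(\chi)|\le Kn\,q^{-t}$.*

### 4.2 Main Theoretical Results

We state the two lower bounds, then the decoder, then the separation. The proofs are in Appendix C.

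**Lemma 3.** *Every depth-$L$ GNP with a $b$-bit encoding satisfies*
$$\Pr(\hat v=v_0)\le\frac{3kq^L+2^{3bq^L}}{n}.$$

**Proposition 4.** *There is $c>0$ such that $\mathrm{Risk}^*(k)=1-o(1)$ whenever $k\le c\log n$.*

For $U\subseteq V$, let $d_U$ be the distance in $G-U$, with $d_U=\infty$ if either argument lies in $U$.

**Lemma 5.** *There are constants $c_0,C_0>0$ and an integer $D=D(n,r)$ with the following property. Let $U$ be a function of $G$ with $|U|\le c_0n/\log n$ w.h.p., and let $k\ge C_0\log n$. Then w.h.p. $v_0$ is the unique maximizer of*
$$u\longmapsto\#\{i:\ y_i\le D,\ d_U(u,v_i)\le D\}.\tag{2}$$

**Theorem 6.** *For every fixed $r\ge3$ there are constants $c,C>0$ such that the following hold for $G\sim\mathcal G_{n,r}$.*

*(i) Every depth-$L$ WL-GNP has risk at least $1-(3kq^L+1)/n$. In particular, its risk is $1-o(1)$ if $L\le\ell_n+O(1)$ and $k=o(n/\log n)$.*

*(ii) If $L\ge\ell_n+C$ and $k\ge C\log n$, some depth-$L$ Lap-GNP with the encoding (1) has risk $o(1)$. If $L\ge4\ell_n+C$, then for every $k=k(n)$ some such Lap-GNP has risk at most $\mathrm{Risk}^*(k)+o(1)$.*

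*(iii) If $L\le\ell_n-2$ and $k=o(n/\log n)$, every GNP with a one-bit encoding has risk $1-o(1)$. If $k\le c\log n$, every decision rule has risk $1-o(1)$.*

**Remark 7.** Theorem 2 is sharp in two respects. First, a coloring with at most $e^{2h}$ colors has at most $e^{6hq^t}$ colors after $t$ rounds. Almost all nodes therefore lie in $U_t$ while $q^t\le(\log n)/(7h)$. Second, fix $h$ and give one color to the radius-$t$ balls around $\lfloor e^{-h}n/(3q^t)\rfloor$ nodes, with distinct colors elsewhere. All the centers lie in $U_t$, so the order $nq^{-t}$ is attained.

## Limitations

**Expressiveness and learning.** Theorem 6 concerns what a network can represent. We do not analyze training, and we report no experiments.

**Width.** Neither family is restricted in width. In our construction the pooled summary describes almost the whole graph. We do not determine the least width that preserves the separation.

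**Constants.** The constants are large and not optimized. We do not know whether the factor $4$ in Theorem 6(ii) can be replaced by $1$.

## References

R. Abboud, İ. İ. Ceylan, M. Grohe, and T. Lukasiewicz. 2021. The surprising power of graph neural networks with random node initialization. *IJCAI*.

Anonymous. n.d. Resolving node identifiability in graph neural processes via Laplacian spectral encodings. ACL submission.

Á. Backhausz and B. Szegedy. 2019. On the almost eigenvectors of random regular graphs. *Annals of Probability*, 47.

B. Bollobás. 1980. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European Journal of Combinatorics*, 1.

B. Bollobás and W. Fernandez de la Vega. 1982. The diameter of random regular graphs. *Combinatorica*, 2.

B. Bollobás, D. Mitsche, and P. Prałat. 2013. Metric dimension for random graphs. arXiv:1208.3801.

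A. Broder and E. Shamir. 1987. On the second eigenvalue of random regular graphs. *FOCS*.

J. Díaz, H. Hartle, and C. Moore. 2025. The metric dimension of sparse random graphs. arXiv:2504.21244.

Y. Elon. 2009. Gaussian waves on the regular tree. Preprint.

J. Friedman. 2008. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 195.

M. Garnelo et al. 2018. Conditional neural processes. *ICML*.

Y. He, J. Huang, and H.-T. Yau. 2025. Gaussian waves and edge eigenvectors of random regular graphs. arXiv:2502.08897.

M. Isaev, T. Makai, B. McKay, P. Prałat, J. Tan, and M. Zhukovskii. 2026. Canonical labelling of random regular graphs. *ICALP*. arXiv:2602.17567.

D. Lim et al. 2023. Sign and basis invariant networks for spectral graph representation learning. *ICLR*.

C. Mathieu and H. Zhou. 2021. A simple algorithm for graph reconstruction. arXiv:2112.04549.

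C. Morris et al. 2019. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*.

E. Mossel and N. Ross. 2015. Shotgun assembly of labeled graphs. arXiv:1504.07682.

E. Mossel and N. Sun. 2015. Shotgun assembly of random regular graphs. Preprint.

B. A. Rogozin. 1961. An estimate for concentration functions. *Theory of Probability and Its Applications*, 6.

K. Xu, W. Hu, J. Leskovec, and S. Jegelka. 2019. How powerful are graph neural networks? *ICLR*.

Z. Yan et al. 2026a. Information-theoretic limits of node localization under hybrid graph positional encodings. arXiv:2603.25030.

Z. Yan et al. 2026b. Converse and collision-based achievability for node localization with hybrid distance-spectral graph positional encodings. arXiv:2608.30152.

## A Relation to the Constant-Shot Claim and the Role of Depth

**The upper bound.** Theorem 7(ii) of Anonymous (n.d.) claims identification with constant $k$. Given $G$ and the context positions, the labels take at most $(\operatorname{diam}(G)+1)^k$ values. Every rule therefore succeeds with probability at most $(\operatorname{diam}(G)+1)^k/n$, which is $o(1)$ w.h.p. The same count underlies the converses of Yan et al. (2026a,b). The trilateration argument fails in two places: random anchors lie outside its tree-like window, and an $o(1)$ error need not be smaller than a polynomially small separation.

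**The lower bound.** The count used for Theorem 7(i) there covers only $k=O(\log n/\log\log n)$. Proposition 4 proves the stated range, with risk $1-o(1)$. Under that paper's depth budget $L\le\lceil(\frac12+c)\log_qn\rceil$, our Theorem 6(i) raises the requirement to $k=\Omega(n^{1/2-c})$.

**Access to the graph.** That paper formally lets a decision rule read $G$ as well as the encoder's output. Such a rule can compute any encoding itself, so no separation is possible. This is why our decisions pass through the encoder.

## B Supplementary Background

### B.1 The pairing model

Give each node $r$ numbered half-edges, called *ports*, and match all half-edges uniformly. The result is simple with probability bounded away from zero, and conditioned on this it has law $\mathcal G_{n,r}$ (Bollobás, 1980). Statements that hold w.h.p. therefore survive the conditioning. When pairs are exposed one at a time, the partner of the chosen half-edge is uniform among the other unpaired ones.

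Call a node *plain* if its ball of radius $\lfloor\frac1{25}\log_qn\rfloor$ induces a tree. Exposing that ball shows that a node fails to be plain with probability $O(n^{2/25-1})$. By Markov's inequality, w.h.p. at most $n^{1/10}$ nodes are not plain.

W.h.p. we also have $\operatorname{diam}(G)\le\log_q(n\log n)+O(1)$ (Bollobás and Fernandez de la Vega, 1982).

### B.2 The spectral gap

W.h.p. all eigenvalues of $A$ except the largest have modulus at most $2\sqrt q+0.1<r$ (Friedman, 2008). Let $P=A/r$, and let $Q_j$ average a function over the endpoints of non-backtracking walks of length $j$. Then $AQ_j=qQ_{j+1}+Q_{j-1}$ for $j\ge1$. For $|\lambda|\le2\sqrt q+0.1$, the roots of $qx^2-\lambda x+1$ lie in a fixed disk of radius less than one.

Hence there is $\sigma<1$ such that, for all $f$ of mean zero,

$$\|P^jf\|\le\sigma^j\|f\|,\qquad\|Q_jf\|=O(\sigma^j)\|f\|.\tag{3}$$

Norms are taken in $L^2$ of the uniform measure on $V$. If $X,Y\subseteq V$ are at distance greater than $j$, then $\langle\mathbf 1_X,P^j\mathbf 1_Y\rangle=0$, and so

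$$|X||Y|\le\sigma^{2j}n^2.\tag{4}$$

### B.3 Gaussian waves and anti-concentration

Let $\xi$ be the centered Gaussian field on the infinite $r$-regular tree whose covariance at distance $j$ is

$$q^{-j/2}\Big(1+\frac{(r-2)j}{r}\Big).\tag{5}$$

Theorem 1.1 of He et al. (2025) gives the following for every fixed $r\ge3$. Restricted to a ball of fixed radius around a fixed node, and multiplied by a random sign, $\sqrt n\,\phi_1$ converges in law to the restriction of $\xi$. By symmetry the same holds around a uniform node. The rescaled top nontrivial eigenvalues of $A$ converge jointly to the top points of the Airy$_1$ process, so the eigenvalue of $\phi_1$ is w.h.p. simple.

We also use the Kolmogorov-Rogozin inequality (Rogozin, 1961). If $g$ terms of a sum of independent integer-valued variables have all atoms at most $1-p$, then all atoms of the sum are $O((pg)^{-1/2})$.

## C Proofs for Section 4

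Throughout, $n$ is large and the w.h.p. events of Appendix B are assumed when needed.

### C.1 Growth of balls and cones

**Lemma 8.** *There is $\theta\in(0,\frac1{10})$ such that, with $D=\lfloor\log_q(\theta n/2)\rfloor$ and $\kappa=\theta/(4q^2)$, w.h.p. both of the following hold.*

*(a) $|\partial B(Z,j)|\ge0.6\,|Z|q^{j-1}$ for all $Z\subseteq V$ and $j\ge1$ with $|Z|q^j\le\theta n$.*

*(b) All but $o(n)$ nodes $v$ satisfy $|B(v,D)\setminus B(u,D)|\ge\kappa n$ for every $u\ne v$.*

*Proof.* Fix $Z$ of size $z=\rho n\ge1$ with $\rho\le\theta$, and fix $\nu\in[z/2,z]$. We claim that, in the pairing model, with probability at least $1-\rho^{1.05\nu}$,

$$|\partial B(Z,j)|\ge(rz-2.4\nu)\,q^{j-1}\quad\text{for all }j\ge1\text{ with }\rho q^j\le\theta.\tag{6}$$

Explore from $Z$ breadth first. Round $i\ge0$ pairs the $a_i$ half-edges still unpaired at $\partial B(Z,i)$, so $a_0=rz$. Let $X_i$ count the pairings in this round that land on an already discovered node.

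Each such pairing either uses two of the $a_i$ half-edges, or uses one of them and one from the next level. Thus $|\partial B(Z,i+1)|\ge a_i-2X_i$ and $a_{i+1}\ge q(a_i-2X_i)$. It follows that

$$|\partial B(Z,j)|\ge q^{j-1}\Big(rz-2\sum_{i<j}X_iq^{-i}\Big).$$

Suppose $\rho q^i$ is small. Rounds $0,\dots,i$ make at most $2rzq^i$ pairings, and each lands on a discovered node with conditional probability at most $6r\rho q^i$. Put $Y_i=X_0+\dots+X_i$ and $\mu_i=12r^2z\rho q^{2i}$. Chernoff's bound gives $\Pr(Y_i\ge x)\le(e\mu_i/x)^x$.

Let $i_0$ be the largest $i$ with $q^{2i}\le\rho^{-1/100}$. For small $\theta$,
$$\Pr(Y_{i_0}\ge1.1\nu)\le\big(O(\rho^{0.99})\big)^{1.1\nu}\le\tfrac12\rho^{1.05\nu}.$$

For $i>i_0$ with $\rho q^i\le\theta$, put $x_i=e^2\mu_i+(2z+i)\log(1/\rho)$. Then $\Pr(Y_i\ge x_i)\le\rho^{2z+i}$, and these probabilities sum to at most $\frac12\rho^{1.05\nu}$. Over the same range of $i$, for small $\theta$,
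$$\sum_ix_iq^{-i}=O\big(z\theta+z\rho^{1/200}\log^2(1/\rho)\big)\le0.1\nu.$$
Outside these events, $\sum_{i<j}X_iq^{-i}\le1.2\nu$. This proves (6).

For (a), take $\nu=z$. The union bound over all $Z$ is at most $\sum_{1\le z\le\theta n}(e(z/n)^{0.05})^z$, which is $o(1)$ once $e\theta^{0.05}\le\frac12$.

For (b), fix $v$ and take $Z=\{u,v\}$ and $\nu=1$. The union bound over $u$ is $n(2/n)^{1.05}=o(1)$. By Markov's inequality, w.h.p. (6) holds for all but $o(n)$ nodes $v$ and every $u\ne v$. Since $|\partial B(u,j)|\le rq^{j-1}$, summing over $j\le D$ gives
$$|B(v,D)\setminus B(u,D)|=|B(Z,D)|-|B(u,D)|\ge(r-2.4)q^{D-1}\ge\kappa n.\qquad\square$$

**Lemma 9.** *For every $\varepsilon>0$ there is an integer $\Lambda$ such that w.h.p. the following holds. For every nonempty set $S$ of directed edges, the non-backtracking walks that start with an edge of $S$ and have length at most $\log_q(n/|S|)+\Lambda$ traverse all but at most $\varepsilon n$ edges of $G$.*

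*Proof.* By (4), there is a constant $a$ such that any set of at least $\kappa n$ nodes has all but $\varepsilon n/(2r)$ nodes within distance $a-1$. Choose a constant $j$ with $q^{a-j}\le\varepsilon$ and $q^{2-j}\le\theta/2$.

Extend each edge of $S$ to a non-backtracking walk of length $j$. A node is the endpoint of at most $rq^{j-1}$ of these walks. We can therefore choose a set $Z$ of $\lceil|S|/(rq^{j-1})\rceil$ endpoints, with one such walk $W_z$ ending at each $z\in Z$.

Let $T$ be the largest integer with $|Z|q^T\le\theta n$. Since $|S|\le rn$, we have $T\ge1$, and Lemma 8(a) gives $|B(Z,T)|\ge\kappa n$. Hence all but $\varepsilon n/2$ edges are the last edge of a non-backtracking walk of length at most $T+a$ from some $z\in Z$.

At most $2|Z|q^{T+a-j}\le\varepsilon n/2$ of these walks begin by retracing all of $W_z$. Any other walk retraces exactly $i<j$ steps. Either it stops there, and its last edge lies on $W_z$, or its remaining steps can be appended to the first $j-i$ steps of $W_z$ without backtracking. In both cases its last edge is traversed from $S$ within
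$$j+T+a\le\log_q(n/|S|)+2j+a+1$$
steps. $\square$

### C.2 Explorations with short descriptions

Equal refined colors let us walk in parallel from several nodes while seeing equal initial colors. We link the nodes visited at the same moment. At most $n-1$ links can merge components, and a freshly exposed edge is unlikely to land in a prescribed small component. We will reach a contradiction by forcing substantially more than $n$ fresh edges to create links. Counting unlikely coincidences during an exposure is in the tradition of Broder and Shamir (1987).

Fix
$$M=10q^9,\qquad\varepsilon=\frac1{100M}.$$

A *script* consists of a list of pairs of nodes, called *seeds*, and at most three *phases*. A phase consists of:

- an integer $m\in\{2,3,4\}$;
- a set of marked nodes of $V$;
- an ordered rooted forest with at most $(r+1)n$ vertices, each edge labeled by an $m$-tuple of port numbers.

We reserve "node" for $G$ and "vertex" for forests and trees.

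A script is run on a pairing as follows. We maintain a graph of *links* on $V$, whose components are called *blocks*. Initially the links are the seeds, and no edge of the pairing is exposed.

At the start of a phase, the marked nodes of each block are listed in increasing order and cut into consecutive $m$-tuples. The tuples, ordered by their first entries, are placed on the roots. The run stops if the numbers do not fit.

The forest edges are then processed in depth-first order. Suppose the parent carries $(x_1,\dots,x_m)$ and the label is $(p_1,\dots,p_m)$. We follow port $p_i$ of $x_i$ to its other endpoint $x_i'$, exposing that edge if necessary. The child carries $(x'_1,\dots,x'_m)$.

One index, the *leader*, moves first. It is the least index whose edge is already exposed, or $1$ if there is none. The others move one at a time, and each endpoint is immediately linked to the endpoints found before it in this step.

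A non-leader move that exposes a new edge is a *test*. It is a *hit* if its endpoint already lies in the block of the leader's endpoint. Every other test merges two blocks, so at the end of a run

$$\#\text{blocks}\le n-\#\text{tests}+\#\text{hits}.\tag{7}$$

**Lemma 10.** *There is an integer $h_0$ such that w.h.p. the following holds for all integers $h\ge h_0$. Every script with at most $\varepsilon hn/(32\log n)$ seeds whose blocks never exceed $e^{-h}n$ nodes makes at most $2\varepsilon n$ hits.*

*Proof.* Fix $h$ and a script, and stop the run if a block exceeds $e^{-h}n$ nodes. Each move is determined by the script and the edges exposed so far. The block of the leader's endpoint is known before each test.

While at least $\varepsilon n$ pairs remain unexposed, a test is therefore a hit with conditional probability at most $re^{-h}/\varepsilon$. There are at most $rn/2$ tests. The probability of at least $\varepsilon n$ hits in this period is thus at most $2^{rn/2}(re^{-h}/\varepsilon)^{\varepsilon n}$. The remaining pairs contribute at most $\varepsilon n$ hits.

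There are at most $2e^{\varepsilon hn/16}$ lists of seeds. There are $e^{O(n)}$ choices of phases, since there are at most $4^N$ ordered rooted forests on $N$ vertices. The union bound for a given $h$ is $\exp(O(n)-\varepsilon hn/2)$, with an implied constant depending only on $r$. Its sum over $h\ge h_0$ is $o(1)$ for large $h_0$. $\square$

### C.3 Parallel walks from nodes of equal color

Two nodes are *close* if their distance is less than $10$. A tuple of two, three or four distinct plain nodes is *spread* if at most one of its pairs is close. Let $\mathbb T_T$ be the ball of radius $T$ in the $r$-regular tree.

**Lemma 11.** *Let $8\le T\le\tau\le\frac1{100}\log_qn$, and let $(x_1,\dots,x_m)$ be a spread tuple on which $\chi_\tau$ is constant. There are maps $f_1,\dots,f_m:\mathbb T_T\to V$ such that:*

*(a) $f_i$ maps paths from the root bijectively to non-backtracking walks of length at most $T$ from $x_i$;*

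*(b) for $w$ of depth $j$, the color $\chi_{\tau-j}(f_i(w))$ does not depend on $i$;*

*(c) for some $w^*$ of depth $8$, no two of $f_1(w),\dots,f_m(w)$ are close when $w$ is $w^*$ or a descendant of $w^*$.*

*Proof.* We construct the maps level by level. If the nodes $f_i(w)$ share a $\chi_{\tau-j}$-color, their neighbors have equal multisets of $\chi_{\tau-j-1}$-colors. The images of the parent of $w$, if it has one, also share a $\chi_{\tau-j-1}$-color. Remove them and match the remaining neighbors by color. This gives (a) and (b).

For (c), pairs at distance at least $2T+10$ never become close. For any other pair $x_i,x_{i'}$, at distance $d$, both walks lie in $B(x_i,3T+10)$. So does every path of length less than $10$ between their endpoints. This ball is a tree because $x_i$ is plain.

Suppose the two walks follow the geodesic toward each other for exactly $\alpha$ and $\alpha'$ initial steps, with $\alpha+\alpha'<d$. At any depth $j\ge\max(\alpha,\alpha')$ their distance is
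$$d+2j-2\alpha-2\alpha'.$$
For $j\ge8$ this is at least $10$, provided that $\alpha=\alpha'=0$ for the close pair and $\alpha,\alpha'\le4$ for the other pairs.

For a uniform $w^*$ of depth $8$, each walk is a uniform non-backtracking walk. The requirements fail with probability at most
$$\frac2r+\frac{12}{rq^4}\le\frac{11}{12},$$
so a suitable $w^*$ exists. $\square$

Let $\Lambda$ be given by Lemma 9 for our $\varepsilon$, and define
$$T(z)=\lceil\log_q(n/z)\rceil+\Lambda+16.$$

**Lemma 12.** *There is a constant $\delta\in(0,\varepsilon)$ such that w.h.p. the following holds for every coloring $\chi$. Suppose a script with at most two phases has exposed at most $2\varepsilon n$ edges, and $\chi_\tau$ is constant on its blocks. Suppose some marking yields $z$ tuples of size $m$, all spread, where $1\le z\le\varepsilon n/32$ and $T(z)\le\tau\le\frac1{100}\log_qn$. Then a phase with this marking can be appended so that:*

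*(a) $\chi_{\tau-T(z)}$ is constant on the resulting blocks;*

*(b) links made at depth at least $8$ join nodes that are not close;*

*(c) the phase makes at least $(1-\frac1m)(\frac32-4\varepsilon)n$ tests;*

*(d) any set of at most $\delta n$ forest vertices has at most $\varepsilon n/4$ ancestors, itself included.*

*Proof.* Apply Lemma 11 to each tuple with $T=T(z)$. Call the path from the root to $w^*$ the *stem*, and choose one edge from $w^*$ to a child. Let $S$ be the set of $f_1$-images of the chosen edges. The tuples have distinct first entries, and a directed edge is the ninth step of $q^8$ non-backtracking walks. Hence $|S|\ge z/q^8$.

Keep all the stems, and search breadth first from the chosen edges in all the trees at once. Keep a tree edge, and continue below it, only if its directed $f_1$-image has not yet been kept in this search. At most $rn$ edges are kept below the stems, so the forest has at most $rn+9z\le(r+1)n$ vertices. Label each forest edge by the ports of its images under $f_1,\dots,f_m$. Parts (a) and (b) follow from Lemma 11.

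The $f_1$-images perform a breadth-first search from $S$ along non-backtracking continuations, to length $T-8\ge\log_q(n/|S|)+\Lambda$. By Lemma 9 they cover at least $rn/2-\varepsilon n$ edges. At most $2\varepsilon n$ of these were exposed earlier, and the stems expose at most $32z\le\varepsilon n$. So at least $(\frac32-4\varepsilon)n$ edges are first exposed in steps below the stems.

In such a step the $m$ edges followed are distinct, because their heads are not close. If all $m$ are new, the step makes $m-1$ tests. Otherwise the leader follows an old edge, and every new edge is a test. This proves (c).

Finally, at most $3zq^{T-i}\le3q^{\Lambda+17-i}n$ forest vertices have depth at most $T-i$. Fix a constant $i$ for which this is at most $\varepsilon n/8$. Each vertex has at most $i$ ancestors of depth greater than $T-i$, itself included. Part (d) follows with $\delta=\varepsilon/(8i)$. $\square$

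To *prune* such a phase to a set of at most $\delta n$ forest vertices, we keep only those vertices, their ancestors and all the roots. The retained vertices carry the same tuples as before. The pruned phase exposes at most $\varepsilon n$ edges, by (d), and it still satisfies (a).

### C.4 Proof of the refinement theorem

*Proof of Theorem 2.* Take $h_0$ from Lemma 10. Put $N=\lfloor\delta n/M\rfloor$ and $z'=\lfloor N/(3M)\rfloor$. Then $z'\le\varepsilon n/32$ and $T(z')=O(1)$. Choose a constant $K_1\ge1$ so large that $z=\lceil K_1nq^{-t}\rceil$ satisfies

$$T(z)+2T(z')\le t\tag{8}$$

for every $t$, and set $K=64K_1/\varepsilon$.

Suppose that $h,\chi,t$ satisfy the hypotheses but $|U_t(\chi)|>Knq^{-t}$. Color classes are nonempty, so $h\le\log n$. Therefore
$$z\le\frac{\varepsilon hn}{32\log n}\le\frac{\varepsilon n}{32}.$$

We apply Lemma 12 three times, starting from $\tau=t$. By (8) and Lemma 12(a), enough rounds remain for each application, and $\chi$ stays constant on all blocks. No block exceeds $e^{-h}n$ nodes, so Lemma 10 applies to every script we build. By (7) and Lemma 12(c), an unpruned phase with $m$-tuples leaves

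$$\#\text{blocks}\le\Big(1-\frac32\Big(1-\frac1m\Big)+5\varepsilon\Big)n.\tag{9}$$

**Pairs.** The set $U_t(\chi)$ contains at least $|U_t(\chi)|/3$ disjoint pairs of equal $\chi_t$-color. At most $n^{1/10}$ of them contain a node that is not plain. Take $z$ of the others as seeds, mark their nodes, and append a phase with $m=2$.

By (9), at most $(\frac14+5\varepsilon)n$ blocks remain. Call a link *long* if its ends are not close. By Lemma 12(b), all but $8z\le\varepsilon n$ links are long. The graph of long links therefore has at most $n/3$ components, and at least $n/3$ nodes lie in its components of size three or more.

Choose $N$ such nodes. For each, choose two long links that form a connected triple containing it. This triple has at most one close pair. Prune the phase to at most $2N$ forest vertices that carry all the chosen links. At least $N$ nodes now lie in blocks that contain a triple with at most one close pair.

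**Triples.** In each such block with fewer than $M$ nodes, mark one such triple. Cut each such block with at least $M$ nodes, in increasing order, into consecutive groups of $M$ nodes, and drop the remainder. Three balls of radius $9$ cover at most $9q^9<M$ nodes, so each group contains four nodes of which no two are close. Mark three of them.

This gives at least $N/(2M)$ triples. Keep $z'$ of them that consist of plain nodes, and unmark the rest. Because the groups are consecutive, the cutting rule of Section C.2 recovers exactly these spread triples. Append a phase with $m=3$.

By (9), at most $5\varepsilon n$ blocks remain. Hence at most $5\varepsilon Mn=n/20$ nodes lie in blocks with fewer than $M$ nodes. Choose $N$ other nodes. For each, choose $M-1$ links that connect a set of $M$ nodes containing it. Prune the second phase to at most $MN\le\delta n$ forest vertices that carry all the chosen links made in that phase. At least $N$ nodes still lie in blocks of size at least $M$.

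**Quadruples.** The two pruned phases expose at most $2\varepsilon n$ edges. Cut the blocks of size at least $M$ into groups as before, and mark $z'$ spread quadruples, at most one per group. Append a phase with $m=4$. Now (9) bounds the number of blocks by $(-\frac18+5\varepsilon)n<0$, a contradiction. $\square$

### C.5 From one spectral bit to small classes

*Proof of Proposition 1.* Color the infinite tree by $\mathbf 1\{\xi^2>1\}$. Let $p_s(\omega)$ be the probability that the root has color $\omega$ after $s$ rounds. We show that $\max_\omega p_s(\omega)\to0$ as $s\to\infty$, and then transfer this to $G$.

**Anti-concentration on the tree.** Let $s\ge2$. The color of the root after $s$ rounds determines the number $N_s$ of ones at depth $s$. For $w$ at depth $s-1$, let $\bar\xi_w$ be the mean of $\xi$ over its $q$ children. Let $\eta_w\in\mathbb R^q$ be the vector of their deviations from that mean.

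The children of $w$ are equidistant from every other vertex of depth $s$, so $\eta_w$ is uncorrelated with $\xi$ at those vertices. By symmetry it is also uncorrelated with $\bar\xi_w$. The Gaussian vectors $\eta_w$ are therefore i.i.d. and independent of all the means. Their law does not depend on $s$. It is not concentrated at zero, since (5) equals $(3r-4)/(rq)<1$ at $j=2$.

Condition on the means. If $|\bar\xi_w|\le\frac12$, then no child of $w$ has color one when $\|\eta_w\|_\infty\le\frac12$, and some child does when $\|\eta_w\|_\infty>2$. Both events have probability bounded below. Let $g_s$ be the number of such $w$. The Kolmogorov-Rogozin inequality gives
$$\max_\omega p_s(\omega)\le\max_x\Pr(N_s=x)=O\big(\mathbb E(1+g_s)^{-1/2}\big).$$

Each $\bar\xi_w$ is a centered Gaussian of the same variance, at most one, so $\Pr(|\bar\xi_w|\le\frac12)\ge\frac13$. By (5), the covariance of two such events tends to zero with their distance. Chebyshev's inequality shows that $g_s\to\infty$ in probability. We may therefore fix $s$ with $\max_\omega p_s(\omega)\le\gamma/2$.

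**Transfer to the graph.** Fix one of the finitely many possible colors $\omega$. Let $f$ be the indicator of $\{\pi_s=\omega\}$, let $\bar f$ be its mean over $V$, and let $o$ be a uniform node.

For fixed $j$, the value $P^jf(o)$ depends only on $\sqrt n\,\phi_1$ on $B(o,j+s)$. This dependence is continuous unless some entry equals $\pm1$, which has probability zero under $\xi$. By Appendix B.3, $P^jf(o)$ converges in law to the corresponding random-walk average $W_j$ on the tree, and $\mathbb EW_j=p_s(\omega)$.

By (5), the restrictions of $\xi$ to two balls of radius $s$ converge in law to independent copies as the centers move apart. The covariance of the two color indicators thus tends to zero. The distance between the endpoints of two independent $j$-step walks on the tree tends to infinity in probability. Hence $\operatorname{Var}W_j\to0$ as $j\to\infty$.

Finally, (3) gives $\|P^jf-\bar f\|\le\sigma^j$ w.h.p. Letting $n\to\infty$ and then $j\to\infty$ shows that $\bar f\to p_s(\omega)$ in probability. A union bound over $\omega$ completes the proof. $\square$

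### C.6 The lower bounds

*Proof of Lemma 3.* Condition on $G$ and the context positions, so that $v_0$ is still uniform. Let $W$ be the set of nodes at distance greater than $L$ from every context node. Then $|V\setminus W|\le3kq^L$.

Whatever the source is, nodes of $W$ with equal $\pi_L$-colors have equal final states and hence equal scores. Such a class with $j$ nodes contains the source with probability $j/n$, and the estimate is then correct with probability at most $1/j$. Each class therefore contributes at most $1/n$ to the success probability.

A $\pi_L$-color is determined by a $b$-bit labeling of $\mathbb T_L$, so there are at most $2^{3bq^L}$ classes. $\square$

*Proof of Proposition 4.* Additional context cannot increase the Bayes risk, so take $k=\lfloor c\log n\rfloor$. Lemma 8(a) gives $|B(v,D)|\ge\kappa n$ for every $v$. By (4), the fraction of nodes at distance greater than $D+j$ from $v$ is at most $\sigma^{2j}/\kappa$. The fraction at distance at most $D-j$ is at most $q^{-j}$.

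Given $G$ and $v_0$, the variables $|y_i-D|$ are thus i.i.d. with bounded mean and variance. By Chebyshev's inequality, w.h.p. $\sum_i|y_i-D|\le C_1k$ for an integer constant $C_1$ that does not depend on $c$. At most $2^{(C_1+2)k}$ integer vectors satisfy this inequality, and this number is at most $\sqrt n$ for small $c$.

Given $G$, the context positions and any randomness of the rule, each label vector leads to a correct answer for at most one source. The success probability is at most $n^{-1/2}+o(1)$. $\square$

### C.7 Decoding with missing nodes

*Proof of Lemma 5.* Take $D$ and $\kappa$ from Lemma 8, and put $c_0=\kappa/8$. By (3),
$$\sum_{j=0}^DQ_j\mathbf 1_U=\frac{(D+1)|U|}{n}+g,\qquad\|g\|=O\big(\sqrt{|U|/n}\big)=o(1).$$
Since $D+1\le2\log n$, the left side is at most $\kappa/2$ at all but $o(n)$ nodes $v$.

Fix such a $v$. For each length at most $D$, at most a fraction $\kappa/2$ of the non-backtracking walks from $v$ meet $U$. There are at most $3q^D\le n$ of these walks in total. Hence $d_U(v,a)\le D$ for all but at most $\kappa n/2$ nodes $a\in B(v,D)$.

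W.h.p. $v_0$ has this property and also that of Lemma 8(b). Condition on $G$ and $v_0$, and fix $u\ne v_0$. Since $d_U\ge\mathrm{SPD}$, a context node counts toward the score of $u$ only if it lies in $B(v_0,D)\cap B(u,D)$.

The score of $v_0$ minus the score of $u$ is therefore a sum of $k$ i.i.d. variables in $[-1,1]$, each of mean at least $\kappa/2$. By Hoeffding's inequality it is nonpositive with probability at most $e^{-k\kappa^2/8}$. Take $C_0=16/\kappa^2$ and sum over $u$. $\square$

### C.8 Proof of the main separation theorem

*Proof of Theorem 6.* Part (i) is Lemma 3 with $b=0$. If $L\le\ell_n-2$, then $q^L\le\frac14\log n$ and $2^{3q^L}=o(n)$. Lemma 3 with $b=1$ gives the first statement of (iii), and Proposition 4 gives the second. It remains to prove (ii).

**The encoder.** Take $s$ from Proposition 1 with $\gamma=e^{-h_0}$, and apply Theorem 2 to $\pi_s$ with $h=h_0$. For $t$ in the range of that theorem, the set $U=U_{s+t}(\pi)$ depends only on $G$, and w.h.p. $|U|\le Knq^{-t}$.

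Use $s+t+1$ layers to compute $\pi_{s+t+1}(v)$, with each node also retaining its own context labels. Any further layers act as the identity. Let $R$ be the multiset of final states.

From $R$ the decoder reads which $\pi_{s+t}$-colors occur exactly once. These colors name the nodes of $V\setminus U$. The final state of such a node lists its name, the $\pi_{s+t}$-colors of its neighbors, and its context labels. So $R$ determines $G-U$ together with the context on it. The state $H_u^L$ either locates $u$ in $G-U$ or shows that $u\in U$. The decoder can therefore compute the multiset of pairs $(y_i,d_U(u,v_i))$.

**Logarithmic context.** Take $t=\lceil\ell_n\rceil+C_2$ for a large integer constant $C_2$. Then $t$ is in the range of Theorem 2, and $|U|\le c_0n/\log n$ w.h.p. By Lemma 5, the score (2) has risk $o(1)$ for $k\ge C_0\log n$.

**The Bayes risk.** By the previous paragraph we may assume $k<C_0\log n$. Take $t=\lceil4\ell_n\rceil$, so that $|U|=O(n/\log^4n)$ w.h.p., and write $\Delta=\operatorname{diam}(G)$.

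If $d_U(u,a)\ne\mathrm{SPD}(u,a)$, then a geodesic from $u$ to $a$ meets $U$. The number of non-backtracking walks of length at most $\Delta$ that meet $U$ is at most
$$3q^\Delta(\Delta+1)|U|=O(n^2/\log^2n).$$

Call $(\mathrm{SPD}(u,v_i))_{i\le k}$ the *true key* of $u$, and $(d_U(u,v_i))_{i\le k}$ its *computed key*. Let $J$ be the number of nodes whose two keys differ. Averaging over the context positions gives $\mathbb E[J\mid G]=O(kn/\log^2n)=o(n)$.

Give score one to the nodes whose computed key equals $(y_i)_{i\le k}$, and score zero to the others. Condition on $G$ and the context positions. Let $I$ and $I'$ be the numbers of distinct true and computed keys, so that $I'\ge I-J$. The Bayes rule succeeds with probability $I/n$.

If the two keys of the source agree, our rule succeeds with probability one over the number of nodes with that computed key. Summing over sources, its success probability is at least
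$$\frac{I'-J}{n}\ge\frac{I-2J}{n}.$$
Taking expectations shows that its risk is at most $\mathrm{Risk}^*(k)+o(1)$. $\square$
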